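# A Monotonicity Formula for Stationary Points in Fully Distributed Control of the Instationary Navier-Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Globalized SQP-methods compute stationary points, which need not be optimal. A monotonicity formula is derived that holds at every stationary point of the Navier-Stokes tracking problem. The control acts on the whole domain. It is measured in $L^2$ on the two-dimensional torus, or in $H^{-1}$ with periodic or no-slip conditions in dimension two or three. In dimension three only strong solutions are considered.

Without any smallness assumption, all stationary points obey an explicit bound that is uniform as the viscosity tends to zero. For steady targets the bound is local in time and independent of the horizon. For the target zero it gives exponential decay.

For smooth data of size $M$ and control weight $c$ there is exactly one stationary point if $cM^2$ is below a constant independent of viscosity and horizon. This is proved in three cases: vorticity tracking with $L^2$-controls on the two-dimensional torus, velocity tracking with $H^{-1}$-controls on the two- or three-dimensional torus, and vorticity tracking with $H^{-1}$-controls in planar no-slip domains. On the torus the order of this threshold is sharp. The combination of $L^2$-controls with no-slip walls is not covered.

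**Key words.** Navier-Stokes equations, optimal control, stationary points, monotonicity formula, globalized SQP-method.

**AMS(MOS) subject classification.** 49K20, 49M37, 76D55.

## 1 Introduction

We study the set of all solutions of the first order optimality system of

$$
\begin{cases}
\text{minimize}\quad J(y,u)=\dfrac12\displaystyle\int_0^T|y-z|_j^2\,dt+\dfrac c2\int_0^T|u|_{-i}^2\,dt\\[2mm]
\text{subject to}\quad y_t+\nu Ay+N(y,y)=u,\qquad y(0)=y_0,
\end{cases}\tag{1.1}
$$

where $\nu,c,T>0$ and $i,j\in\{0,1\}$. The domain $\Omega$ has dimension $d\in\{2,3\}$. It is either the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, on which all fields have mean zero, or a smooth bounded domain with no-slip walls.

As usual, $H$ and $V$ are the solenoidal $L^2$- and $H^1$-spaces, $P$ is the orthogonal projection onto $H$, and $A$ is the Stokes operator, with first eigenvalue $\sigma_1>0$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the product and norm of $H$. We set $H_s=D(A^{s/2})$ with norm $|v|_s=|A^{s/2}v|$, and $H_{-s}=H_s^*$. Further,

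$$
N(v,w)=P((v\cdot\nabla)w),\qquad N'(y)w=N(y,w)+N(w,y),\qquad N'(y)^*p=-P\big((\nabla p+\nabla p^{\top})y\big),
$$

with $N$ read in divergence form when necessary.

Thus $j=0$ means velocity tracking and $j=1$ vorticity tracking. For $i=0$ one pays for the $L^2$-norm of the force. For $i=1$ one pays for the least $L^2$-norm of a tensor field whose divergence produces it. Throughout we assume

$$
y_0\in H_2,\qquad z\in H^1(0,T;H_{2j}),\qquad\text{and}\qquad \Omega=\mathbb T^2\ \text{ if } i=0. \tag{A}
$$

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the product and norm of $H_{-i}$. Convection conserves energy, and on $\mathbb T^2$ also enstrophy [17]. Hence

$$
\langle N(w,w),Aw\rangle=0\qquad\text{for all } w\in H_2. \tag{1.2}
$$

Hintermüller and Hinze [9] globalize the SQP-method for planar problems of this type by a line search. They show, under boundedness assumptions, that accumulation points are stationary. This leaves open how good those points are. A minimizer can be bounded by comparison with $u=0$, but a stationary point cannot. The energy estimate for the adjoint equation only bounds the control by an exponential of its own norm.

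Second order conditions [9, 10, 19] give local information. Ahmad Ali, Deckelnick and Hinze [2] show for semilinear elliptic problems that a stationary point with a small multiplier is a global minimizer, which does not exclude other stationary points. Uniqueness of stationary points was studied by Cox [6, 7] for one-dimensional parabolic data assimilation, and in [3] for second grade fluids under size conditions on data and parameters. Bröcker [4] treats uniqueness of minimizers in data assimilation. Global turnpike estimates for optimal solutions of the Burgers equation are proved in [18]. Even global minimizers can be nonunique [5, 13]. We know of no earlier bound for all stationary points of (1.1) with large data.

We prove the following under (A).

* All stationary points satisfy an explicit bound, uniformly for $\nu\in(0,1]$ and with no restriction on $c$ or on the size of the data. If $z=0$, every stationary point stabilizes the flow exponentially (Theorem 3.1).
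* If $d=2$ and $ij=0$, the stationary points form a compact set, which is finite for generic targets (Theorem 3.2).
* For smooth data and small $c$ there is exactly one stationary point in five cases (Theorem 4.2). The threshold is independent of $T$, and in three of the cases also of $\nu$. Section 5 draws the conclusion for the SQP-method, and Section 6 treats sharpness.

The main tool is Theorem 2.1. Obtaining uniqueness from a scaling identity is an idea of Pohozaev [14]; see also [11, 15]. The scaling used here is $y\mapsto sy(s\,\cdot)$ in time. It is a symmetry of the Euler equations only, but by (1.2) the viscous defect can be absorbed in a square. Since (1.2) fails for $L^2$-controls with no-slip walls, the numerical example of [9] is not covered. Its cost functional is covered on the torus.

We abbreviate $L^2(V)=L^2(0,T;V)$ and so on, and put $Q_T=(0,T)\times\Omega$,

$$
W=L^2(V)\cap H^1(V^*),\qquad \mathcal W=L^2(H_2)\cap H^1(H)\subset C([0,T];V),\qquad U=L^2(H_{-i}).
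$$

For $d=2$ and $x=(y,u)\in W\times U$ let

$$e(x)=\big(y_t+\nu Ay+N(y,y)-u,\ y(0)-y_0\big)\in L^2(V^*)\times H.$$

The Lagrangian is $L(x,\lambda)=J(x)+\lambda(e(x))$, with $\lambda=(\lambda^1,\lambda^0)\in L^2(V)\times H$. The following facts are taken from [17] and [9, Proposition 1.1]. They rest on energy estimates and hold for both boundary conditions.

**Proposition 1.1.** Let $d=2$.

1. The state $y\in W\subset L^4(Q_T)$ depends continuously on force and initial value in $L^2(V^*)\times H$, and is bounded on bounded sets of these data.
2. The operator $e_y(x)$ is an isomorphism whose inverse is bounded on bounded subsets of $W$. If $y\in\mathcal W$, the inverse maps $L^2(H)\times V$ into $\mathcal W$.
3. If $y$ is bounded in $W$ and $f$ in $L^2(V^*)$, the solutions of $e_y(x)^*\lambda=f$ have $\lambda^1$ bounded in $L^2(V)$ and $\lambda^1_t$ bounded in $L^{4/3}(V^*)$.

## 2 Optimality conditions

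### 2.1 The first order system

Put $G=A^j/c$. A *stationary point* is a pair $(y,p)\in\mathcal W^2$ with

$$
\begin{cases}
y_t+\nu Ay+N(y,y)=A^ip, & y(0)=y_0,\\
-p_t+\nu Ap+N'(y)^*p+G(y-z)=0,& p(T)=0.
\end{cases}\tag{2.1}
$$

Its control is $u=A^ip$, and its multiplier is $\lambda=(cp,cp(0))$.

We also need a symmetric form of (2.1). Let

$$\omega=c^{-1/2}A^{(i+j)/2},\qquad \eta=c^{1/2}A^{(i-j)/2}p,\qquad X=(y,\eta).$$

Then (2.1) becomes

$$
y_t+\nu Ay-\omega\eta=F_1,\qquad -\eta_t+\nu A\eta+\omega y=F_2, \tag{2.2}
$$

where $F=(0,\omega z)-\mathcal B(X,X)$ and

$$\mathcal B(X,\tilde X)=\big(N(y,\tilde y),\ A^{(i-j)/2}N'(y)^*A^{(j-i)/2}\tilde\eta\big).$$

The next lemma is the familiar splitting of a linear optimality system into stable and unstable parts.

**Lemma 2.1.** On an eigenspace of $A$ with eigenvalue $\sigma$ put $m=m(\sigma)=(\nu^2\sigma^2+\sigma^{i+j}/c)^{1/2}$. For integrable $F$, system (2.2) with $y(0)=a$ and $\eta(T)=b$ has a unique solution. With an absolute constant $C$,

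$$
|X(t)|\le C\Big(e^{-mt}|a|+e^{-m(T-t)}|b|+\int_0^Te^{-m|t-s|}|F(s)|\,ds\Big). \tag{2.3}
$$

**Proof.** Write $\nu\sigma=m\cos2\theta$ and $\omega=m\sin2\theta$ with $0<\theta<\pi/4$. The variables $\xi=y\cos\theta-\eta\sin\theta$ and $\chi=y\sin\theta+\eta\cos\theta$ satisfy

$$\xi_t+m\xi=\tilde F_1,\qquad -\chi_t+m\chi=\tilde F_2,\qquad |\tilde F|=|F|.$$

Integrate the first equation forward and the second backward. With $\beta=e^{-mT}\tan\theta$ the boundary conditions become $\xi(0)+\beta\chi(T)=\alpha_1$ and $\chi(T)-\beta\xi(0)=\alpha_2$, where

$$|\alpha_1|\le\sqrt2|a|+\int_0^Te^{-ms}|F|\,ds,\qquad |\alpha_2|\le\sqrt2|b|+\int_0^Te^{-m(T-s)}|F|\,ds.$$

The determinant is $1+\beta^2\ge1$. Therefore

$$e^{-mt}|\xi(0)|+e^{-m(T-t)}|\chi(T)|\le2e^{-mt}|\alpha_1|+2e^{-m(T-t)}|\alpha_2|.$$

Both $t+s$ and $2T-t-s$ are at least $|t-s|$, which gives (2.3). □

Let $\mathcal S$ be the solution operator of (2.2) for $a=b=0$. Let $X_0$ be the solution for $a=y_0$, $b=0$ and $F=(0,\omega z)$. Then (2.1) reads

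$$X=X_0-\mathcal S\mathcal B(X,X). \tag{2.4}$$

In the plane, the regularity required in our definition is automatic.

**Lemma 2.2.** Let $d=2$ and $L'(x,\lambda)=0$. Then $(y,p)$ with $p=\lambda^1/c$ is a stationary point. If $ij=0$ and $\Omega,\nu,c,T,y_0$ are fixed, its norm in $\mathcal W^2$ is bounded in terms of $|u|_U$ and $|z|_{L^2(H_{2j})}$.

**Proof.** The pair solves (2.1) in the variational sense. Up to time reversal, both equations have the form

$$\varphi_t+\nu A\varphi+P(y*\nabla\varphi)=g,$$

where $*$ is a pointwise bilinear product. Testing Galerkin approximations with $A\varphi$ and using Ladyzhenskaya's inequality gives

$$\frac d{dt}|\varphi|_1^2+\nu|\varphi|_2^2\le C|y|_{L^4}^4|\varphi|_1^2+C|g|^2. \tag{2.5}$$

For data in $L^2(H)\times V$ the unique variational solution thus lies in $\mathcal W$, with a bound in terms of the data and $|y|_{L^4(Q_T)}$. If $i=0$, apply this first to $y$ and then to $p$. If $j=0$, use the opposite order.

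Now let $i=j=1$. Then $m(\sigma)$ is a multiple of $\sigma$, and $\mathcal B(X,X)=P(y*\nabla X)$. By (2.3) and Young's inequality, $X_0\in\mathcal W^2$ and $\mathcal S$ maps $L^2(H)^2$ into $\mathcal W^2$. On each eigenspace we also have $|\mathcal SF|_{L^2(0,T)}\le C\sigma^{-3/4}|F|_{L^{4/3}(0,T)}$. Minkowski's inequality and $H_{1/2}\subset L^4$ show that $\mathcal SP$ maps $L^{4/3}(Q_T)$ into $L^2(V)^2$.

Split $y=y^\flat+y^\sharp$ with $y^\flat$ bounded and $y^\sharp$ small in $L^4(Q_T)$. Gradients of elements of $\mathcal W$ lie in $L^4(Q_T)$. Hence $Y\mapsto\mathcal SP(y^\sharp*\nabla Y)$ is a contraction on both $L^2(V)^2$ and $\mathcal W^2$. Since

$$X+\mathcal SP(y^\sharp*\nabla X)=X_0-\mathcal SP(y^\flat*\nabla X)\in\mathcal W^2,$$

the Neumann series gives $X\in\mathcal W^2$. □

### 2.2 The monotonicity formula

Let $(y,p)$ and $(\bar y,\bar p)$ be stationary for data $(y_0,z)$ and $(\bar y_0,\bar z)$, with the same $\nu,c,T$. Put

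$$w=y-\bar y,\qquad q=p-\bar p,\qquad v=A^iq,\qquad \zeta=z-\bar z,$$

and define

$$
\begin{aligned}
E&=\tfrac12\|v\|^2-\big(q,\nu Aw+N'(\bar y)w+N(w,w)\big)-(\bar p,N(w,w))-\tfrac12(Gw,w)+(G\zeta,w),\\
\Phi&=\tfrac\nu2|w|_{1-i}^2-(q,w),\\
\ell&=\tfrac12\|v\|^2+\tfrac12(Gw,w)+\|v-\nu Aw\|^2 .
\end{aligned}
$$

Note that $(q,f)=\langle v,f\rangle$.

**Theorem 2.1.** The functions $E$ and $\Phi$ are absolutely continuous on $[0,T]$, and

$$E_t=(G\zeta_t,w)-(q,N'(\bar y_t)w)-(\bar p_t,N(w,w)), \tag{2.6}$$

$$\Phi_t+\ell=E+\langle v-\nu Aw,N'(\bar y)w\rangle-(\bar p,N(w,w)). \tag{2.7}$$

**Proof.** For $d\le3$ we have $|N(a,b)|+|N'(a)^*b|\le C|a|_1|b|_2$. So both maps are continuous from $\mathcal W^2$ to $L^2(H)$. The trilinear terms in $E$ are continuous on $V^3$. Since $C^1([0,T];H_2)$ is dense in $\mathcal W$, the product rule applies to every term of $E$ and $\Phi$.

Subtracting the two systems (2.1) gives

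$$
\begin{aligned}
w_t&=v-\nu Aw-N'(\bar y)w-N(w,w),\\
q_t&=\nu Aq+N'(\bar y)^*q+N'(w)^*q+N'(w)^*\bar p+G(w-\zeta).
\end{aligned}\tag{2.8}
$$

These equations say $w_t=\partial_qE$ and $q_t=-\partial_wE$. Only the time dependence of $\bar y,\bar p,\zeta$ therefore contributes to $E_t$, which proves (2.6).

Since $N'(w)w=2N(w,w)$, system (2.8) also gives

$$\frac d{dt}(q,w)=\|v\|^2+(q,N(w,w))+2(\bar p,N(w,w))+(G(w-\zeta),w).$$

When we add $E$, the cubic term $(q,N(w,w))$ and the target cancel:

$$\frac d{dt}(q,w)+E=\tfrac32\|v\|^2+\tfrac12(Gw,w)-\langle v,\nu Aw+N'(\bar y)w\rangle+(\bar p,N(w,w)). \tag{2.9}$$

Take the $H_{-i}$-product of the first equation in (2.8) with $\nu Aw$. By (1.2),

$$\frac\nu2\frac d{dt}|w|_{1-i}^2=\langle v-N'(\bar y)w,\nu Aw\rangle-\|\nu Aw\|^2. \tag{2.10}$$

Subtract (2.9) from (2.10) and use

$$\tfrac32\|v\|^2-2\langle v,\nu Aw\rangle+\|\nu Aw\|^2=\tfrac12\|v\|^2+\|v-\nu Aw\|^2.$$

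This is (2.7). □

We record three elementary bounds. Put

$$Q(w)=\|\nu Aw\|^2+(Gw,w),\qquad m_1=m(\sigma_1),\qquad \tau=c^{1/2}\sigma_1^{-(i+j)/2}.$$

Expansion in eigenfunctions gives $m_1^2\|w\|^2\le Q(w)$ and $\|w\|^2\le\tau^2(Gw,w)$. With $r=v-\nu Aw$ we have

$$\Phi=-\tfrac12\langle v+r,w\rangle,\qquad (\|v\|+\|r\|)^2\le3\big(\tfrac12\|v\|^2+\|r\|^2\big).$$

Consequently, for almost every $t$,

$$Q(w)\le3\ell,\qquad m_1|\Phi|\le\tfrac32\ell,\qquad|\Phi|\le\tau\ell. \tag{2.11}$$

## 3 Bounds for all stationary points

### 3.1 A-priori estimates

Define

$$K=c\nu|y_0|_{1-i}^2+\tau|y_0-z(0)|_j^2+\frac c\tau\|y_0-\tau f_0\|^2,\qquad f_0=\nu Ay_0+N(y_0,y_0).$$

This number does not depend on $T$ and is bounded for $\nu\in(0,1]$.

**Theorem 3.1.** Assume (A). Every stationary point satisfies

$$\int_0^T\Big(\tfrac12|y|_j^2+c|u|_{-i}^2\Big)dt\le K+(T+\tau)|z(T)|_j^2+2\int_0^T(t+\tau)^2|z_t|_j^2\,dt. \tag{3.1}$$

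If $z$ does not depend on time, then for $0\le t_1\le t_2\le T$,

$$\int_{t_1}^{t_2}\big(|y|_j^2+c|u|_{-i}^2\big)dt\le(t_2-t_1+2\tau)|z|_j^2+Ke^{-t_1/\tau}. \tag{3.2}$$

**Proof.** Apply Theorem 2.1 with $(\bar y,\bar p)=(0,0)$, which is stationary for zero data. We obtain

$$\Phi_t+\ell=E,\qquad E_t=(Gz_t,y).$$

Since $p(T)=0$, we have $\Phi(T)\ge0$ and $E(T)\le|z(T)|_j^2/(2c)$. At the initial time,

$$E(0)\ge\tfrac12\|u(0)\|^2-\langle u(0),f_0\rangle-\frac1{2c}|y_0-z(0)|_j^2,\qquad\Phi(0)=\tfrac\nu2|y_0|^2_{1-i}-\langle u(0),y_0\rangle .$$

Maximizing over the unknown $u(0)$ gives

$$\Phi(0)-\tau E(0)\le K/(2c). \tag{3.3}$$

Integration by parts yields

$$\int_0^T\ell\,dt\le\Phi(0)+\int_0^TE\,dt=\Phi(0)-\tau E(0)+(T+\tau)E(T)-\int_0^T(t+\tau)(Gz_t,y)\,dt.$$

Multiply by $2c$ and apply Young's inequality to the last term. This proves (3.1).

If $z$ is steady, then $E\le h:=|z|_j^2/(2c)$ on $[0,T]$. By (2.11), $\Phi_t\le h-|\Phi|/\tau$. Integrating $\Phi_t\le h-\Phi/\tau$ forward and using (3.3) gives

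$$\Phi(t_1)\le\tau h+\frac K{2c}e^{-t_1/\tau}.$$

The inequality $\Phi_t\le h+\Phi/\tau$ shows that $e^{-t/\tau}(\Phi+\tau h)$ is nonincreasing. It is nonnegative at $T$, so $\Phi(t_2)\ge-\tau h$. Now (3.2) follows from

$$\int_{t_1}^{t_2}\ell\,dt\le(t_2-t_1)h+\Phi(t_1)-\Phi(t_2).\qquad\square$$

**Remark 3.1.** For $z=0$, estimate (3.2) says that the cost remaining after time $t$ is at most $\frac12Ke^{-t/\tau}$. This holds at saddle points and non-global minimizers as well. Moreover $|\lambda^1|_i=c|u|_{-i}$. For any steady target, the multiplier is therefore bounded in $L^2(H_i)$ on unit time intervals, uniformly in $T$ and $\nu\le1$, however unstable the linearized flow may be.

### 3.2 Compactness and finiteness

**Theorem 3.2.** Assume (A), $d=2$ and $ij=0$. Fix $\nu,c,T,y_0$ and let $\mathcal Z=H^1(0,T;H_{2j})$. For every $z\in\mathcal Z$ the set of stationary points is compact in $\mathcal W^2$. It is finite for all $z$ in an open dense subset of $\mathcal Z$.

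**Proof.** Write (2.1) as $\mathcal F(y,p,z)=0$ with a smooth map $\mathcal F:\mathcal W^2\times\mathcal Z\to(L^2(H)\times V)^2$.

The space $\mathcal W$ embeds compactly into $C([0,T];L^4)\cap L^2(W^{1,4})$, so the bilinear terms are compact. Since $ij=0$, one of the couplings $p\mapsto A^ip$ and $y\mapsto Gy$ is compact too. The remaining linear part is a triangular system of Stokes problems, hence an isomorphism. Thus $\mathcal F_{(y,p)}$ is Fredholm of index zero.

If $z^n$ converges in $\mathcal Z$, corresponding stationary points are bounded in $\mathcal W^2$ by Theorem 3.1 and Lemma 2.2. By the decomposition just described they have a convergent subsequence. Hence the projection $\pi:\mathcal F^{-1}(0)\to\mathcal Z$ is proper. This proves the first claim.

The range of the full derivative of $\mathcal F$ is closed, since it contains a closed subspace of finite codimension. It is also dense. Indeed, choose $\delta p$ with the prescribed terminal value and solve the linearized state equation by Proposition 1.1. The remaining adjoint residual can be approximated by $-G\delta z$, because $G\mathcal Z$ is dense in $L^2(H)$.

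So $\mathcal F^{-1}(0)$ is a separable smooth manifold, and $\pi$ is a proper Fredholm map of index zero. Its regular values are dense by the Sard-Smale theorem [16] and open by properness. Their preimages are discrete and compact. □

## 4 Uniqueness

### 4.1 A sufficient condition

The following condition concerns one stationary point. Nothing is assumed about the size of the others. Admissible pairs are solutions $(y,u)$ of the state equation with $u\in U$, where $y\in W$ if $d=2$ and $y\in\mathcal W$ if $d=3$.

**Theorem 4.1.** Assume (A) and put $\kappa=m_1/8$. Let $(\bar y,\bar p)$ be a stationary point such that, for almost all $t$ and all $w\in H_2$,

$$
\begin{aligned}
\|N'(\bar y)w\|+\kappa^{-1}\|N'(\bar y_t)w\|&\le\tfrac18Q(w)^{1/2},\\
|(\bar p,N(w,w))|+\kappa^{-1}|(\bar p_t,N(w,w))|&\le\tfrac18Q(w).
\end{aligned}\tag{4.1}
$$

Then it is the only stationary point. Every admissible pair satisfies

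$$J(y,u)-J(\bar y,\bar u)\ge\frac13\int_0^T\big(|y-\bar y|_j^2+c|u-\bar u|_{-i}^2\big)dt. \tag{4.2}$$

For $d=2$ the reduced Hessian at $\bar u$ is at least $\frac23c$ times the identity on $U$.

**Proof.** Let $(y,p)$ be stationary for the same data, so that $\zeta=0$ and $w(0)=0$. Consider

$$\Psi(t)=e^{\kappa t}\Phi(t)-\frac{e^{\kappa t}-1}\kappa E(t).$$

Then $\Psi(0)=0$. Since $q(T)=\bar p(T)=0$, we have $\Phi(T)\ge0$ and $E(T)\le0$. Hence $\Psi(T)\ge0$.

Both $\|v\|$ and $\|v-\nu Aw\|$ are at most $\sqrt{2\ell}$. By (2.6), (2.7), (4.1) and (2.11),

$$
\begin{aligned}
e^{-\kappa t}\Psi_t&\le\Phi_t-E+\kappa|\Phi|+\kappa^{-1}|E_t|\\
&\le-\ell+\tfrac18\sqrt{2\ell\,Q(w)}+\tfrac18Q(w)+\kappa|\Phi|\\
&\le-\ell+\tfrac18\big(\sqrt6+3+\tfrac32\big)\ell\ \le\ -\tfrac18\ell .
\end{aligned}
$$

Thus $\ell=0$ almost everywhere, and $(y,p)=(\bar y,\bar p)$.

The proof of (4.2) follows the idea of [2]. For an admissible pair put $w=y-\bar y$, $v=u-\bar u$ and

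$$D^2=\int_0^T\big(\|v\|^2+(Gw,w)\big)dt,\qquad R^2=\int_0^TQ(w)\,dt.$$

Testing the equation of $\bar p$ with $w$ gives

$$J(y,u)-J(\bar y,\bar u)=\frac c2D^2+c\int_0^T(\bar p,N(w,w))\,dt.$$

Identity (2.10) uses only the state equation and remains valid. For $i=1$, (4.1) extends to $w\in V$ by density. Integrating (2.10) yields

$$\Big(\int_0^T\|\nu Aw\|^2dt\Big)^{1/2}\le|v|_U+R/8,$$

and hence $R\le D+R/8$. Therefore

$$\int_0^T|(\bar p,N(w,w))|\,dt\le\tfrac18R^2\le\tfrac8{49}D^2\le\tfrac16D^2,$$

which proves (4.2).

The same estimate holds if $(w,v)$ solves the linearized state equation with $w(0)=0$. In such a direction the Hessian of $L$ equals $cD^2+2c\int_0^T(\bar p,N(w,w))\,dt\ge\frac23cD^2$. □

### 4.2 Small control weights

Let $M=|y_0|_n+\operatorname{ess\,sup}_t|z(t)|_n$, where $n=7$ on the torus and $n=3$ in a bounded domain. We do not assume $z(0)=y_0$.

**Theorem 4.2.** Assume (A) and $M<\infty$. There are $\delta=\delta(\Omega)>0$ and $c_0=c_0(\Omega,\nu,M)>0$ such that, in each of the following cases and for all $\nu,T>0$, problem (1.1) has exactly one stationary point. It satisfies (4.1), and hence all conclusions of Theorem 4.1.

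| Case | Domain | $(i,j)$ | Condition |
|---|---|---|---|
| I | $\mathbb T^2$ | $(0,1)$ | $cM^2\le\delta$ |
| II | $\mathbb T^2$ or $\mathbb T^3$ | $(1,0)$ | $cM^2\le\delta$ |
| III | no-slip, $d=2$ | $(1,1)$ | $cM^2\le\delta$ |
| IV | $\mathbb T^2$ | $(0,0)$ | $cM^4\le\delta\nu^2$ |
| V | no-slip, $d=2$ | $(1,0)$ | $c\le c_0$ and $\operatorname{ess\,sup}_t\lvert z_t\rvert_1\le M$ |

**Proof.** By Theorem 4.1 it suffices to construct one solution of (2.4) with property (4.1). We use the contraction principle in the following form. If, in some Banach space, $X_0$ has norm at most $R$ and the bilinear map $\mathcal{SB}$ has norm less than $1/(4R)$, then (2.4) has a solution of norm at most $2R$. Except in Case V, constants $C$ depend only on $\Omega$.

*Cases I, II and IV.* Put $s=c^{-1/2}$ in Cases I and II, and $s=\nu^{1/2}c^{-1/4}$ in Case IV. The hypothesis says that $M/s$ is small. For wave vectors $k\ne0$,

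$$s|k|\le m(|k|^2)\le m_1|k|^2. \tag{4.3}$$

Use the Fourier norms $[X]_r=\sum_{k\neq0}|k|^r\sup_t|\hat X_k(t)|$. They satisfy $[fg]_r\le2^r[f]_r[g]_r$ for mean-free $f,g$ and $r\ge0$. Taking $r=2$ for the first component of $\mathcal B$ and $r=2+i-j$ for the second gives

$$[\mathcal B(X,\tilde X)]_2\le C[X]_3[\tilde X]_3 .$$

Since $\sum|k|^{-4}<\infty$, we have $[y_0]_3+[z]_3\le CM$. Lemma 2.1, (4.3) and $\omega\le m$ imply

$$[X_0]_3\le CM,\qquad[\mathcal SF]_3\le Cs^{-1}[F]_2.$$

So there is a solution with $[X]_3\le CM$. By (2.2), (4.3) and $M\le s\le m_1$, we get $[X_t]_1\le Cm_1M$. In particular $(y,p)\in\mathcal W^2$ and

$$[X]_1+\kappa^{-1}[X_t]_1\le CM.$$

From (4.3) and the definition of $Q$ we have $s|w|_{1-i}\le Q(w)^{1/2}$ and $c^{-1/2}|w|\le Q(w)^{1/2}$. Hence

$$
\begin{aligned}
\|N'(y)w\|&\le C[X]_1|w|_{1-i}\le Cs^{-1}[X]_1Q(w)^{1/2},\\
|(p,N(w,w))|&\le Cc^{-1/2}[X]_1|w|\,|w|_{1-i}\le Cs^{-1}[X]_1Q(w).
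\end{aligned}
$$

For $i=1$ we used the divergence form of $N$. The same bounds hold with $X_t$ in place of $X$. This gives (4.1) for small $M/s$.

*Preparation for Cases III and V.* We use that $H_a\subset H^a(\Omega)^2$ for $a\ge0$, and that $P$ maps $H^a(\Omega)^2$ into $H_a$ for $0\le a<\frac12$; see [8]. Lemma 2.1 and Minkowski's inequality give

$$\sup_t|\mathcal SF|_{a+b}\le CI_b\sup_t|F|_a,\qquad I_b=\int_{\mathbb R}\sup_{\sigma\ge\sigma_1}\sigma^{b/2}e^{-m(\sigma)|t|}\,dt.$$

If $m(\sigma)\ge\rho\sigma^\beta$ and $0\le b<2\beta$, rescaling $t$ shows that

$$I_b\le C(b,\beta,\sigma_1)/\rho. \tag{4.4}$$

*Case III.* Here $m=s\sigma$ with $s=(\nu^2+1/c)^{1/2}\ge c^{-1/2}$, so $M/s$ is small. Work with the norm $\sup_t|X|_{9/4}$. We have

$$|\mathcal B(X,\tilde X)|_{3/8}\le C|X|_2|\tilde X|_2,\qquad|\omega z|_1\le sM.$$

By (4.4) with $\beta=1$ and $b=15/8$ or $5/4$, the map $\mathcal{SB}$ has norm at most $C/s$, and $X_0$ has norm at most $CM$. We obtain a solution of norm at most $CM$, and (2.2) gives $|X_t|_{1/4}\le CsM$. So $(y,p)\in\mathcal W^2$. Since $\kappa=s\sigma_1/8$,

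$$|X|_{1/4}+\kappa^{-1}|X_t|_{1/4}\le CM. \tag{4.5}$$

Now $Q(w)=s^2|w|_1^2$ and $p=c^{-1/2}\eta$. The embeddings $H_{1/4}\subset L^{8/3}$ and $V\subset L^8$ yield

$$\|N'(y)w\|\le C|X|_{1/4}|w|_1,\qquad|(p,N(w,w))|\le Cs|X|_{1/4}|w|_1^2,$$

and likewise for $X_t$. Thus (4.5) implies (4.1) for small $M/s$.

*Case V.* Let $\varepsilon=\sqrt c\le1$. Constants may now depend on $\nu$. We have $m\ge\sigma^{1/2}/\varepsilon$ and $m\ge(\nu\sigma)^{15/16}(\sigma^{1/2}/\varepsilon)^{1/16}$. By (4.4),

$$I_0+I_{1/4}\le C\varepsilon,\qquad I_{5/4}+I_{15/8}\le C\varepsilon^{1/16}.$$

Work in the space of all $X$ with $\eta(T)=0$ and finite norm

$$[X]=\sup_t|X|_{5/4}+\varepsilon\operatorname*{ess\,sup}_t|X_t|_{1/4}.$$

Elements of $H^{5/4}(\Omega)$ are bounded and are multipliers of $H^a(\Omega)$ for $0\le a\le5/4$. For $F=\mathcal B(X,\tilde X)$ this gives

$$|F_1|_{1/4}+|F_2|_{-5/8}+\varepsilon|F_t|_{-1}\le C[X][\tilde X],\qquad F_2(T)=0.$$

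Hence $Y=\mathcal SF$ satisfies $|Y|_{5/4}\le C\varepsilon^{1/16}[X][\tilde X]$. On each eigenspace $Y_t$ solves (2.2) with right hand side $F_t$ and boundary values

$$a=\omega Y_2(0)+F_1(0),\qquad b=\omega Y_1(T).$$

Lemma 2.1 therefore gives

$$\varepsilon|Y_t|_{1/4}\le C\sup_t\big(|Y|_{5/4}+\varepsilon|F_1|_{1/4}+\varepsilon I_{5/4}|F_t|_{-1}\big).$$

So $\mathcal{SB}$ has norm at most $C\varepsilon^{1/16}$.

The time derivative of $X_0=(y^0,\eta^0)$ has right hand side $(0,\omega z_t)$ and boundary values $\omega\eta^0(0)-\nu Ay_0$ and $\omega(y^0(T)-z(T))$. The bounds on $I_0$ and $I_{1/4}$ thus give $[X_0]\le CM$. For small $\varepsilon$ there is a solution with $[X]\le CM$. The first equation of (2.2) shows $Ay\in L^\infty(H)$, so $(y,p)\in\mathcal W^2$. Since $\kappa^{-1}\le C\varepsilon$, estimate (4.5) holds again.

Finally,

$$|w|\le\varepsilon Q(w)^{1/2},\qquad|w|_{L^8}\le C|w|^{1/4}|w|_1^{3/4}\le C\varepsilon^{1/4}Q(w)^{1/2}.$$

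With $p=\varepsilon^{-1}A^{-1/2}\eta$ we obtain

$$
\begin{aligned}
\|N'(y)w\|&\le2|y|_{L^{8/3}}|w|_{L^8}\le C\varepsilon^{1/4}|X|_{1/4}Q(w)^{1/2},\\
|(p,N(w,w))|&\le|\nabla p|_{L^{8/3}}|w|_{L^8}|w|\le C\varepsilon^{1/4}|X|_{1/4}Q(w),
\end{aligned}
$$

and likewise for $X_t$. This gives (4.1) for small $\varepsilon$. □

## 5 Convergence analysis

Let $d=2$. Algorithm 4.1 of [9] computes its direction $\delta_x^n$ and a multiplier $\hat\lambda^n$ from

$$L^n\delta_x^n+e_x(x^n)^*\hat\lambda^n=-J_x(x^n),\qquad e_x(x^n)\delta_x^n=-e(x^n). \tag{5.1}$$

Here $L^n$ is the Hessian of $L$ at $(x^n,\gamma^n\lambda^n)$ for some $\gamma^n\in[0,1]$. In the no-slip setting, Theorem 4.1 of [9] shows that $\delta_x^n\to0$ if $x^n,\delta_x^n,\lambda^n$ are bounded and the penalty parameter is eventually constant. We take this conclusion as a hypothesis and identify the limit.

**Theorem 5.1.** Let $d=2$, and let Case I, II, IV or V of Theorem 4.2 hold. Suppose that $(x^n,\lambda^n)$ is bounded, that (5.1) holds, and that $\delta_x^n\to0$ in $W\times U$. Then the whole sequence $(x^n,\hat\lambda^n)$ converges strongly to the global minimizer of (1.1) and its multiplier. The reduced Hessian at the limit is at least $\frac23c$.

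**Proof.** By (5.1), $L'(x^n,\hat\lambda^n)\to0$. Let $p^n$ solve the second equation of (2.1) with $y=y^n$. By Proposition 1.1, $\hat\lambda^{1,n}-cp^n\to0$ in $L^2(V)$. Hence $u^n-A^ip^n\to0$ in $U$.

If $j=0$, then $p^n$ is bounded in $\mathcal W$ by (2.5), and thus relatively compact in $L^2(V)$. If $i=0$, it is relatively compact in $L^2(H)$ by Proposition 1.1 and the Aubin-Lions lemma [12]. In both cases $u^n$ is relatively compact in $U$.

Along a subsequence on which $u^n$ converges, $e(x^n)\to0$ and Proposition 1.1 give convergence of $y^n$ in $W$, and then of $\hat\lambda^n$. The limit solves $L'=0$. By Lemma 2.2 and Theorem 4.2 it is the unique stationary point, so the whole sequence converges. The remaining claims follow from Theorem 4.1. □

In these cases the second order sufficient condition, which the local analysis of [9] assumes, holds automatically. The boundedness of the iterates remains an assumption.

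## 6 Sharpness of the threshold

**Proposition 6.1.** Let $\Omega=\mathbb T^2$ and $i+j=1$. There is a constant $C_1$ with the following property. For every $c>0$ and $0<\nu\le c^{-1/2}$ there is a smooth target with $cM^2\le C_1$ for which (1.1), with $y_0=0$ and $T=\sqrt c$, has a continuum of global minimizers.

**Proof.** The substitution $(y,z)\mapsto c^{-1/2}(y,z)(t/\sqrt c)$, $u\mapsto c^{-1}u(t/\sqrt c)$, $\nu\mapsto\nu/\sqrt c$ reduces the claim to $c=T=1$ and $\nu\le1$. Let

$$Y=(\sin x_2,0),\qquad W_0=(0,\sin x_1),\qquad W_1=\tfrac12(-\sin x_1\cos x_2,\ \cos x_1\sin x_2).$$

Direct computation gives $N(Y,W_0)=-N(W_0,Y)=W_1$. It follows that

$$N'(Y)W_0=0,\qquad(Y,N'(W_0)W_1)=|W_1|^2.$$

Also $N(Y,Y)=N(W_0,W_0)=N'(Y)^*Y=0$.

Fix $0\ne\chi\in C_c^\infty(0,1)$. For $R,k>0$ put

$$g=R\chi\cos kt,\qquad\bar y=gY,\qquad\bar p=(g_t+\nu g)Y,\qquad z=\bar y-\bar p_t+\nu\bar p.$$

Since $AY=Y$, the pair $(\bar y,\bar p)$ is stationary. Convection vanishes on mean-free solenoidal fields independent of $x_1$. The problem restricted to such fields is strictly convex, and $\bar y$ is its minimizer.

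Eliminate $u$ by the state equation. The second variation of $J$ at $\bar y$ is

$$\int_0^1\Big(|w|_j^2+\|w_t+\nu Aw+gN'(Y)w\|^2+2(g_t+\nu g)(Y,N(w,w))\Big)dt.$$

Choose $w=\chi W_0+k^{-1}R\chi^2\sin(kt)W_1$. As $k\to\infty$, uniformly for $\nu\le1$,

$$
\begin{aligned}
w_t+\nu Aw+gN'(Y)w&=(\chi_t+\nu\chi)W_0+R\chi^2\cos(kt)W_1+O(1/k),\\
2(g_t+\nu g)(Y,N(w,w))&=-2R^2\chi^4\sin^2(kt)\,|W_1|^2+O(1/k).
\end{aligned}
$$

We have $\langle W_0,W_1\rangle=0$ and $\|W_1\|\le|W_1|$. The second variation is therefore at most

$$C(\chi)-\tfrac12R^2|W_1|^2\int_0^1\chi^4\,dt+o(1).$$

Choose $R$, and then $k$, so that this is negative for all $\nu\le1$. The resulting $M$ is bounded independently of $\nu$.

A global minimizer exists by the direct method, as in [1]. Its cost is smaller than that of $\bar y$, so it depends on $x_1$. Its translates in $x_1$ form a continuum of global minimizers. □

These minimizers are stationary by Proposition 1.1 and Lemma 2.2. Extending them constantly in $x_3$ gives stationary points on $\mathbb T^3$. In Cases I and II the condition $cM^2\le\delta$ is therefore optimal up to the value of the constant.
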